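# Lower bounds for explicit algorithms in state constrained parabolic optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast the forward Euler approximation of a heat control problem with pointwise bounds can be solved by explicit methods. Such methods combine sweeps of pointwise projections with arbitrary linear operations whose coefficients do not depend on the data. We assume that a method is consistent with the optimality conditions and is stable, with constant $\kappa$, in some norm independent of the data. If only the state or only its time derivative is bounded, and the sweeps follow one enumeration of the nodes in either direction, then halving the error takes at least $c\kappa^{-2}h^{-1}$ sweeps for the worst data. Two methods with $\kappa=1$ and linear cost per sweep attain this order when the time step is of order $h^2$. If the control is bounded as well, the worst case requires at least $c\kappa^{-2}2^{1/(2h)}$ sweeps, whatever their orders.

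**Key words:** optimal control, state constraints, finite difference method, Uzawa method, lower bound

## Introduction

Bounds on the temperature and on its rate of change occur in models of casting, crystal growth and glass cooling (see [1] and the references there). The corresponding mesh problems are large, so methods that need only explicit formulas and pointwise projections are attractive.

Lapin, Laitinen and Lapin [1], following [2], constructed such methods for the heat equation. They made the matrix of the direct variables triangular and applied a preconditioned Uzawa iteration. They proved convergence. For state constrained problems they also observed a mesh independent rate in computations, but left it unproved.

If only the state or only its time derivative is bounded, and the time step $\tau$ is of order $h^2$, the mesh problem has condition number of order $h^{-4}$. The estimates for accelerated gradient and splitting methods [3], [4] then give $O(h^{-2})$ iterations to halve the error. Recent results on box constraints treat particular methods, such as coordinate descent [5] and active set strategies [6]. The lower bounds for classes of methods in [3], [7] restrict the linear operations and then choose a bad matrix. They do not apply here, where the matrix is fixed and a preconditioner may even be its exact inverse.

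In this paper we bound what any change of transformation, preconditioner or parameters can achieve. We allow dense matrices, any number of auxiliary variables, and coefficients that vary from step to step. For consistent methods with stability constant $\kappa$, as defined in Section 1, we prove the following.

- With bounds on the state alone, or on its time derivative alone, at least $c\kappa^{-2}h^{-1}$ sweeps are needed in the worst case. The sweeps may follow any one enumeration of the nodes, forwards or backwards (Theorem 2).
- If a control bound is added, the worst case requires at least $c\kappa^{-2}2^{1/(2h)}$ sweeps, even near a nondegenerate solution and even if each sweep has its own order (Theorem 3).
- For $\tau$ of order $h^2$, the order $h^{-1}$ in the first statement is attained with $\kappa=1$ and $O(1)$ operations per node and sweep (Theorems 4 and 5).

By comparison, the methods of [1] need at least $ch^{-2}$ iterations in the worst case for state bounds (Theorem 6).

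The main tool is a pair of identities that link the iteration matrices of four active sets and hold for all coefficients of the method. They bound the rate by an angle whose cosine is the strengthened Cauchy–Schwarz constant known from multilevel methods [8]. The description of an algorithm as a linear system coupled with nonlinear maps, with solutions encoded as fixed points, follows [9], [10]. The two fast methods are constant step versions of the splitting of Latafat and Patrinos [11], which extends the projection and contraction methods [12], [13]. Our contribution there is the choice of the triangular matrices and the resulting rates. For linear mesh equations, a similar fourth root of the condition number is known from the alternating triangular method [14].

The lower bounds concern the iteration error, and the worst data may depend on the mesh. They do not cover methods whose coefficients are computed from the iterates, such as conjugate gradient, Newton or interior point methods.

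## 1. Formulation of the problem, explicit methods

Let $\Omega=(0,1)^n$, and let the state solve $\partial y/\partial t-\Delta y=u$ in $Q_T=\Omega\times(0,T]$ with zero initial and boundary values. The goal function is

$$\frac{\gamma_1}{2}\|y-y_d\|^2_{L_2(Q_T)}+\frac{\gamma_2}{2}\|y(T)-y_T\|^2_{L_2(\Omega)}+\frac{\alpha}{2}\|u\|^2_{L_2(Q_T)},\qquad \alpha>0,\quad \gamma_1,\gamma_2\geqslant0.$$

Pointwise bounds are imposed on some of $y$, $\partial y/\partial t$ and $u$.

We use the approximation of [1] on a uniform mesh with steps $h$ and $\tau=T/N_t$. Let $A$ be the standard $(2n+1)$-point approximation of $-\Delta$. Its extreme eigenvalues satisfy $8n\leqslant\xi_0\leqslant\pi^2n$ and $2nh^{-2}\leqslant\xi_1\leqslant4nh^{-2}$. As in [1], we always assume

$$\tau\leqslant1/\xi_1,\qquad\text{so that}\quad \tau\leqslant h^2/(2n).$$

A mesh function is a vector $y=(y_1,\dots,y_{N_t})\in\mathbb R^N$, where $y_j$ holds its values at time $t_j=j\tau$. We put $y_0=0$. The Euclidean inner product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$, and $E$ is the unit matrix. Define

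$$(\partial_\tau y)_j=\frac{y_j-y_{j-1}}{\tau},\qquad (Ly)_j=(\partial_\tau y)_j+Ay_{j-1}=\frac{y_j-Sy_{j-1}}{\tau},\qquad S=E-\tau A.$$

Let $M$ be the diagonal matrix equal to $1/\tau$ on the last time level and to zero elsewhere. Put

$$\Theta=\gamma_1E+\gamma_2M,\qquad H=\alpha L^TL+\Theta .$$

After elimination of $u=Ly$, the mesh problem is

$$\min_{Cy\in Z}\Big\{\frac12(Hy,y)-(f,y)\Big\}.\tag{1}$$

Here $Z$ is a box. The matrix $C$ is a column of those blocks among $E$, $\partial_\tau$, $L$ that correspond to the bounded quantities.

We call $(f,Z)$ the *data* and let $f$ be an arbitrary vector. For $\gamma_1>0$ every $f$ has the form $\gamma_1y_d+\gamma_2My_T$. For $\gamma_1=0$, a general $f$ amounts to an extra linear term in the goal function.

Put $J=\partial_\tau^{-1}$ and $K=LJ=E+V$, where $(Vp)_j=Ay_{j-1}$ for $y=Jp$.

**Lemma 1.** *Let $\Lambda=1+(\gamma_1\xi_0^{-2}+\gamma_2\xi_0^{-1})/\alpha$. Then*

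$$\|E-\tau L\|\leqslant1-\tau\xi_0,\qquad \|L^{-1}\|\leqslant \xi_0^{-1},\qquad \alpha L^TL\leqslant H\leqslant\Lambda\alpha L^TL,\tag{2}$$

$$\|Vp\|\leqslant\|Kp\|,\qquad\|p\|\leqslant2\|Kp\|\qquad\forall p.\tag{3}$$

*Proof.* The spectrum of $S$ lies in $[0,b]$, where $b=1-\tau\xi_0$. This gives the first inequality, and the Neumann series gives the second. For $u=Ly$ we have $y_{N_t}=\tau\sum_jS^{N_t-j}u_j$. Hence $(My,y)\leqslant\tau(1-b^2)^{-1}\|u\|^2\leqslant\xi_0^{-1}\|u\|^2$, which completes (2). Next,

$$2(Vp,p)=\tau^{-1}(Ay_{N_t},y_{N_t})-\tau\sum_j(Ap_j,p_j)\geqslant-\|p\|^2 .$$

Thus $\|Kp\|^2\geqslant\|Vp\|^2$ and $(Kp,p)\geqslant\|p\|^2/2$. □

The solution $y^*$ of (1) is characterized by $Hy^*+C^T\nu^*=f$, with $\nu^*$ in the normal cone to $Z$ at $z^*=Cy^*$. An index $i$ is *active* if $z_i^*$ equals one of its bounds. The problem is *nondegenerate* if the active rows of $C$ are linearly independent and $\nu_i^*\neq0$ for all active $i$.

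**Explicit methods.** Let $\operatorname{Pr}$ be the projection onto $Z$. An explicit method is an iteration for a vector $w^k\in\mathbb R^m$, of any dimension $m$, of the form

$$z^k=\operatorname{Pr}F_k(w^k,z^k,f),\qquad w^{k+1}=U_k(w^k,z^k,f).\tag{4}$$

The maps $F_k$ and $U_k$ are linear and do not depend on the data. For each $k$ there is an order of the indices such that the $i$-th component of $F_k$ involves only those components of $z^k$ that precede $i$. Thus $z^k$ is found by one *sweep* of scalar projections.

The method is *consistent* if there are a linear map $W(y,\nu)$ and positive diagonal matrices $\Gamma_k$ such that

$$F_k(w,z,f)=z+\Gamma_k\nu,\quad U_k(w,z,f)=w\qquad\text{for } w=W(y,\nu),\ z=Cy,\ f=Hy+C^T\nu.\tag{5}$$

Then $w^*=W(y^*,\nu^*)$ is a fixed point of every step. At this point the sweep becomes the optimality condition $z^*=\operatorname{Pr}(z^*+\Gamma_k\nu^*)$.

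**Remark 1.** *A method with coefficients independent of $k$ is automatically consistent if, for problems with at most one scalar bound, it has fixed points and all of them give $z=Cy^*$.*

Indeed, the problem with no bounds and $f=Hy$ gives (5) for $\nu=0$. The problem with the single bound $z_i\leqslant0$ and $f=C^T\nu$, where $\nu$ is the $i$-th unit vector, has solution $y=0$. Its fixed point gives (5) for this pair, with some $\Gamma_{ii}\geqslant0$. If $\Gamma_{ii}=0$, the same point is a false fixed point of the problem without bounds. It remains to extend $W$ linearly from a basis.

For a nondegenerate problem, no component of $z^*+\Gamma_k\nu^*$ equals a bound. So step $k$ is affine near $w^*$:

$$w^{k+1}-w^*=\mathcal T_k(w^k-w^*).$$

The matrix $\mathcal T_k$ depends on the data only through the active set.

A consistent method is *$\kappa$-stable* on a class of data if there is a norm $|\cdot|$ on $\mathbb R^m$ such that

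$$|\mathcal T_{k-1}\cdots\mathcal T_j|\leqslant\kappa,\qquad 0\leqslant j\leqslant k,$$

for all nondegenerate problems in the class. The empty product is $E$, so $\kappa\geqslant1$. Both the norm and $\kappa$ may depend on the mesh.

We say that the method *needs at least $k_*$ sweeps* if some nondegenerate problem in the class has $|\mathcal T_{k-1}\cdots\mathcal T_0|>1/2$ for all $k<k_*$. Fewer than $k_*$ sweeps then fail to halve the error for some initial guesses arbitrarily close to $w^*$.

**Uzawa-type methods.** Let $z=(y,u,p)$, $Bz=(Ly-u,\partial_\tau y-p)$ and $\mathcal A=\operatorname{diag}(\Theta,\alpha E,0)$. Denote the indicator function of $Z$ by $\psi$. Up to the scaling of $p$, the methods of [1] have the form

$$(\mathcal A+PB)z^k+\partial\psi(z^k)\ni(f,0,0)-B^T\eta^k,\qquad\eta^{k+1}=\eta^k+\rho D^{-1}Bz^k,\tag{6}$$

where $\mathcal A+PB$ is triangular in some order and has positive diagonal.

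Every such method is explicit and consistent. To see this, take $w=\eta$, let $\Gamma^{-1}$ be that diagonal, and find $W(y,\nu)$ from $B^T\eta=(f,0,0)-\mathcal Az-\nu$. Unknowns without bounds can be eliminated from the sweep.

The convergence theory of [1], [2] requires a symmetric positive definite $D$, a parameter $\rho>0$, and the strict form of the inequality

$$((\mathcal A+PB)z,z)\geqslant\frac\rho2(D^{-1}Bz,Bz)\qquad\forall z.\tag{7}$$

Monotonicity of $\partial\psi$ gives $(\eta^k-\eta^*,Be)\leqslant-((\mathcal A+PB)e,e)$ for $e=z^k-z^*$. By (7), $\|\eta^k-\eta^*\|_D$ therefore does not increase, so these methods are $1$-stable.

## 2. Lower bounds for the number of sweeps

Let $I_0,I_1,I_2$ be disjoint sets of indices, with $I_1$ and $I_2$ nonempty. Suppose that the rows of $C$ with indices in their union are linearly independent. Define a symmetric positive definite matrix $\hat H$ on vectors $v$ indexed by $I_1\cup I_2$ by

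$$(\hat Hv,v)=\min\{(Hy,y):\ Cy=0\text{ on }I_0,\ \ Cy=v\text{ on }I_1\cup I_2\}.\tag{8}$$

Let $\theta\in(0,\pi/2]$ be the smallest angle, in the $\hat H$ inner product, between vectors supported on $I_1$ and vectors supported on $I_2$. If $v'$ is obtained from $v$ by setting its components on $I_2$ to zero, then

$$(\hat Hv,v)\geqslant\sin^2\theta\,(\hat Hv',v').\tag{9}$$

**Theorem 1.** *Let a consistent explicit method be $\kappa$-stable on a class that contains nondegenerate problems with the active sets*

$$I_0,\qquad I_0\cup I_1,\qquad I_0\cup I_2,\qquad I_0\cup I_1\cup I_2.$$

*Suppose that in each sweep either all of $I_1$ precedes all of $I_2$, or conversely. Then the first or the last of these problems satisfies*

$$|\mathcal T_{k-1}\cdots\mathcal T_0|\geqslant1-6k\kappa^2\sin\theta\qquad\forall k.\tag{10}$$

*In particular, the method needs at least $(12\kappa^2\sin\theta)^{-1}$ sweeps.*

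*Proof.* The claim is trivial for $\theta=\pi/2$, so let $\theta<\pi/2$. Fix one step and omit its index. Denote its matrices for the four active sets by $\mathcal T^0,\mathcal T^1,\mathcal T^2,\mathcal T^{12}$. Put $Qe=F(0,e,0)$. The matrix $Q$ is strictly lower triangular in the order of the sweep.

Given $v$, let $y$ be the minimizer in (8) and $\nu$ its multiplier. Then $Hy+C^T\nu=0$, with $\nu=-\hat Hv$ on $I_1\cup I_2$ and $\nu=0$ outside $I_0\cup I_1\cup I_2$. Set $z=Cy$ and $w(v)=W(y,\nu)$. The map $v\mapsto w(v)$ is linear and is the same for all steps.

For any of the four matrices we have $\mathcal Tw(v)=U(w(v),\tilde z,0)$. Here $\tilde z_i=0$ for active $i$, and $\tilde z_i=F(w(v),\tilde z,0)_i$ otherwise. Subtract these equations from (5) and put $e=z-\tilde z$. We obtain

$$(E-\mathcal T)w(v)=U(0,e,0),$$

where $e$ is the unique solution of the triangular system

$$e_i=\begin{cases}0,& i\in I_0,\\ (Qe)_i,& i\notin I_0\cup I_1\cup I_2,\\ v_i,& i\in I_1\cup I_2\text{ active},\\ (Qe)_i+\Gamma_{ii}(\hat Hv)_i,& i\in I_1\cup I_2\text{ not active}.\end{cases}\tag{11}$$

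Let $a_1,a_2$ be $\hat H$-unit vectors, supported on $I_1$ and $I_2$ respectively, that form the angle $\theta$. The $\hat H$-orthogonal projection of each onto the subspace of the other equals $\cos\theta$ times the other. So $a=a_2-a_1\cos\theta$ satisfies

$$\hat Ha=0\ \text{ on }I_1,\qquad a=a_2\ \text{ and }\ \hat Ha=\sin^2\theta\,\hat Ha_2\ \text{ on }I_2.$$

Suppose that $I_1$ precedes $I_2$. Consider (11) for the four pairs

$$(\mathcal T^{12},a_2),\qquad(\mathcal T^2,a),\qquad(\mathcal T^0,a),\qquad(\mathcal T^1,a_2).$$

In each case the equations up to the last index of $I_1$ are homogeneous, so $e$ vanishes there. The remaining equations coincide for the first two pairs. For the last two pairs they differ only by the factor $\sin^2\theta$ in the free term. Hence

$$(E-\mathcal T^{12})w(a_2)=(E-\mathcal T^2)w(a),\qquad(E-\mathcal T^0)w(a)=\sin^2\theta\,(E-\mathcal T^1)w(a_2).\tag{12}$$

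Moreover, $w(a)\neq0$. Otherwise (5) would give $Qz=z+\Gamma\nu$ for the pair $(z,\nu)$ of $v=a$. Up to the last index of $I_1$, each $i$ has $z_i=0$ or $\nu_i=0$. Induction would then give $z=0$ on $I_1$, whereas $z=-a_1\cos\theta\neq0$ there.

We now write (12) in a form that does not depend on the direction of the sweep. Put $\zeta=\tan(\theta/2)\leqslant\sin\theta$ and

$$g_+=\frac{w(a_2)+w(a_1)}2,\qquad g_-=\frac{w(a_2)-w(a_1)}{2\zeta},\qquad\mu=\max\{|g_+|,|g_-|\}.$$

Then $w(a_2)=g_++\zeta g_-$ and $w(a)=\sin\theta\,(g_-+\zeta g_+)$. In particular $\mu>0$, and (12) becomes

$$\begin{aligned}(E-\mathcal T^{12})(g_++\zeta g_-)&=\sin\theta\,(E-\mathcal T^2)(g_-+\zeta g_+),\\ (E-\mathcal T^{0})(g_-+\zeta g_+)&=\sin\theta\,(E-\mathcal T^1)(g_++\zeta g_-).\end{aligned}$$

Since $|E-\mathcal T|\leqslant2\kappa$ for all four matrices,

$$\max\{|(E-\mathcal T^{12})g_+|,\ |(E-\mathcal T^0)g_-|\}\leqslant2\kappa\mu\big(\zeta+(1+\zeta)\sin\theta\big)\leqslant6\kappa\mu\sin\theta.\tag{13}$$

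Exchanging $I_1$ and $I_2$ keeps $g_+$ and changes the sign of $g_-$. So $\mu>0$ and (13) hold for both directions, and therefore at every step.

If $|g_+|=\mu$, take $g=g_+$ and the last problem. Otherwise take $g=g_-$ and the first problem. Then (10) follows from (13), stability, and the identity

$$g-\mathcal T_{k-1}\cdots\mathcal T_0g=\sum_{j=0}^{k-1}\mathcal T_{k-1}\cdots\mathcal T_{j+1}(E-\mathcal T_j)g.\qquad\square$$

Below, $c$, $c'$ and $h_0$ denote positive constants that depend only on $n,T,\alpha,\gamma_1,\gamma_2$.

**Lemma 2.** *Let $C=E$ or $C=\partial_\tau$, let $I_0=\emptyset$, and let $h\leqslant h_0$. Every enumeration of the space-time nodes can be split into an initial segment $I_1$ and its complement $I_2$ so that $\sin\theta\leqslant c'h$.*

*Proof.* Let $C=E$, so that $\hat H=H$. Take $v_j=t_j\phi$, where $\phi=\prod_i\sin\pi x_i$. Then $(Lv)_j=(1+\xi_0t_{j-1})\phi$, so $\|v\|+\|Lv\|\leqslant c'\sqrt N$.

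Let $\Pi$ be the set of nodes in $[1/4,3/4]^n\times[T/2,T)$. On this set $v\geqslant c$. Choose $I_1$ to contain exactly $\lfloor\operatorname{card}\Pi/2\rfloor$ nodes of $\Pi$. By (2) and (9), it suffices to show that $\|Lv'\|\geqslant c\sqrt N/h$.

Call a mesh line of $\Pi$ mixed if it meets both $I_1$ and $I_2$. Two independent, uniformly chosen nodes of $\Pi$ lie in different sets with probability at least $4/9$. Pass from the first node to the second by changing one coordinate at a time. Each of the $n+1$ moves runs along a uniformly distributed line of its direction. So in some direction a fraction at least $4/(9(n+1))$ of the lines is mixed. On each mixed line, $v'$ jumps by at least $c$ between two neighbouring nodes.

If this direction is time, there are at least $ch^{-n}$ mixed lines. Then (3) gives

$$4\|Lv'\|^2\geqslant\|\partial_\tau v'\|^2\geqslant ch^{-n}\tau^{-2}\geqslant cN/\tau\geqslant cN/h^2.$$

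If it is a space direction, there are at least $cNh$ mixed lines. Then (3) gives

$$cN/h\leqslant\sum_{j<N_t}(Av'_j,v'_j)\leqslant\|V\partial_\tau v'\|\,\|v'\|\leqslant c'\sqrt N\,\|Lv'\|.$$

This proves the lemma for $C=E$.

Now let $C=\partial_\tau$, so that $\hat H=J^THJ$ lies between $\alpha K^TK$ and $\Lambda\alpha K^TK$. Put $l=\lceil h^2/\tau\rceil$. Then $h^2\leqslant l\tau\leqslant2h^2$, and $2l\leqslant N_t/2$ for small $h$.

Fix a space node $x$. Choose $I_1$ to contain exactly $l$ of the nodes $(x,t_j)$, $1\leqslant j\leqslant2l$. Let $v=1$ at these $l$ nodes, $v=-1$ at the other $l$, and $v=0$ elsewhere. The function $Jv$ is supported at $x$, is bounded in modulus by $2h^2$, and vanishes for $j\geqslant2l$. Hence $\|Kv\|^2\leqslant c'l$.

On the other hand, for $j>2l$ the value of $(Kv')_j$ at $x$ is $2nl\tau/h^2\geqslant2$. So $\|Kv'\|^2\geqslant2N_t$. By (9), $\sin^2\theta\leqslant c'l/N_t\leqslant c'h^2$. □

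**Theorem 2.** *Let only the state or only its time derivative be bounded, and let $h\leqslant h_0$. Fix distinct lower and upper bounds, at least one of them finite. Let a consistent explicit method be $\kappa$-stable on the class of all $f$. Suppose that each sweep follows one fixed enumeration of the nodes or its reverse. Then the method needs at least $c\kappa^{-2}h^{-1}$ sweeps.*

*Proof.* The matrix $C$ is invertible. Given any set of indices, choose $z^*\in Z$ that lies on a bound exactly at these indices. Choose $\nu^*$ in the normal cone with nonzero components there, and put $f=HC^{-1}z^*+C^T\nu^*$. This is a nondegenerate problem with the given active set. Now apply Theorem 1 and Lemma 2. □

A bound on the control alone causes no difficulty: by (2), the condition number in the variable $u$ is at most $\Lambda$. In combination with another bound it has a much stronger effect.

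**Theorem 3.** *Let the control be bounded by $-1\leqslant u\leqslant1$, and let the state, its time derivative, or both be bounded as well. Let $h\leqslant\min\{1/3,T\}$. Consider the class of all $f$ and all constant values of the remaining bounds with $0\in\operatorname{int}Z$. A consistent explicit method that is $\kappa$-stable on this class needs at least*

$$\frac{2^{1/(2h)}}{24\sqrt\Lambda\,\kappa^2}$$

*sweeps. Each sweep may have its own order.*

*Proof.* The entries of $S$ are nonnegative, its row sums lie in $(0,1]$, and its entries for neighbouring nodes equal $\tau/h^2$. We first find a control with values $\pm1$ and a node $X_1=(x',T)$ with two properties: $u(X_1)=1$, and a second bounded quantity has a positive strict maximum over all nodes at $X_1$.

Suppose that the state is bounded. The state $\bar y$ of the control $u\equiv1$ increases strictly in time, since $\bar y_j-\bar y_{j-1}=\tau S^{j-1}\mathbf 1$. Let $x'$ maximize $\bar y_{N_t}$, and change the control to $-1$ at all other nodes of the last level. The new state has the required maximum.

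Otherwise the derivative is bounded. Take any $x'$, and let $u=-1$ except for $u(X_1)=1$. Then $\partial_\tau y<0$ away from $X_1$, while $\partial_\tau y(X_1)=2-(S^{N_t-1}\mathbf 1)(x')\geqslant1$.

Let $d=\lfloor(h^{-1}-1)/2\rfloor$. Then $1\leqslant d<N_t$ and $d\geqslant1/(2h)-1$. There is a space node $x''$ at distance $dh$ from $x'$ along the first axis. Put $X_0=(x'',T-d\tau)$. Choose the index sets as follows:

- $I_0$ consists of the control indices at all nodes except $X_0$ and $X_1$;
- $I_1$ consists of the control index at $X_1$;
- $I_2$ consists of the index of the second bounded quantity at $X_1$.

Since $I_1$ and $I_2$ have one element each, the condition on the order in Theorem 1 always holds.

A control supported at $X_0$ and $X_1$ gives $y(x',T-\tau)=0$. Since the entry of $S^d$ for the pair $x',x''$ is $(\tau/h^2)^d$, it also gives

$$\tau^{-1}y(X_1)=\partial_\tau y(X_1)=u(X_1)+\varepsilon u(X_0),\qquad\varepsilon=(\tau/h^2)^d\in(0,2^{-d}].$$

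Hence the rows of $C$ in $I_0\cup I_1\cup I_2$ are independent and determine $u$.

Let $v$ correspond to $u(X_1)=1$, $u(X_0)=0$. Then $v'$ corresponds to $u(X_1)=1$, $u(X_0)=-1/\varepsilon$. By (2), $(\hat Hv,v)\leqslant\Lambda\alpha$ and $(\hat Hv',v')\geqslant\alpha\varepsilon^{-2}$. So (9) gives

$$\sin\theta\leqslant\sqrt\Lambda\,\varepsilon\leqslant2\sqrt\Lambda\;2^{-1/(2h)}.$$

It remains to realize the four active sets. Start from the control with values $\pm1$ constructed above. Multiply $u(X_0)$ by $1-\delta$, and do the same with $u(X_1)$ if $I_1$ is to be inactive. For small $\delta>0$, the positive strict maximum at $X_1$ persists. Take the corresponding upper bound equal to this maximum if $I_2$ is to be active, and larger otherwise. Choose all other bounds inactive and such that $0\in\operatorname{int}Z$.

Call the resulting state $y^*$. Choose $\nu^*$ in the normal cone with nonzero active components, and put $f=Hy^*+C^T\nu^*$. The four problems obtained in this way are nondegenerate, and Theorem 1 applies. □

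The bound of Theorem 3 remains exponential when $\kappa$ grows like any power of $1/h$. For distant initial guesses there is a further obstruction, which needs no stability assumption.

**Proposition 1.** *Let at least two of the three quantities be bounded, let $Z$ be a bounded box, and let the problem be nondegenerate. Then for every consistent explicit method, every norm and every $k$,*

$$\sup_{w^0\neq w^*}\frac{|w^k-w^*|}{|w^0-w^*|}\geqslant1 .$$

*Proof.* The matrix $C$ has more rows than columns, so $C^T\nu=0$ for some $\nu\neq0$. Put $g=W(0,\nu)$. By (5), $U_j(g,0,0)=g$ and $F_j(g,0,0)=\Gamma_j\nu$, so $g\neq0$. Take $w^0=w^*+sg$. Then

$$w^{j+1}-w^*-sg=U_j(w^j-w^*-sg,\ z^j-z^*,\ 0).$$

Since $z^j\in Z$, the vector $w^k-w^*-sg$ stays bounded as $s\to\infty$. □

## 3. Iterative methods of optimal order

We now show that Theorem 2 is sharp for $\tau$ of order $h^2$. The next lemma is the basic estimate of [11], with a constant step and with the strongly monotone term retained.

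**Lemma 3.** *Let $H_0\leqslant H_1$ be symmetric positive definite matrices. Let $\Phi$ be a monotone operator, and let $H_1z^*+\Phi(z^*)\ni f$. Suppose that a matrix $G$ and a number $\omega\geqslant2$ satisfy*

$$\|(G+H_1)e\|^2_{H_0^{-1}}\leqslant2\omega(Ge,e)\qquad\forall e.\tag{14}$$

*If*

$$G(z-w)+H_1w+\Phi(z)\ni f,\qquad w^+=w+\omega^{-1}H_0^{-1}(G+H_1)(z-w),\tag{15}$$

*then, with $e=w-z$,*

$$\|w^+-z^*\|_{H_0}^2\leqslant(1-2/\omega)\|w-z^*\|_{H_0}^2,\qquad(Ge,e)\leqslant2\omega\|w-z^*\|_{H_0}^2.\tag{16}$$

*Proof.* Put $d=w-z^*$. Monotonicity gives $(Ge-H_1d,d-e)\geqslant0$, and therefore

$$((G+H_1)e,d)\geqslant(Ge,e)+\|d\|_{H_0}^2 .$$

Expand $\|d-\omega^{-1}H_0^{-1}(G+H_1)e\|^2_{H_0}$ and use this inequality together with (14). This gives the first estimate. The second follows from $(Ge,e)\leqslant((G+H_1)e,d)\leqslant\sqrt{2\omega(Ge,e)}\,\|d\|_{H_0}$. □

First let only the state be bounded. Put $\sigma=\sqrt{\tau\xi_0(2-\tau\xi_0)}$ and $r=\sigma/\tau$. Consider the method

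$$\begin{gathered}(\Theta+\alpha rL)y^k+\partial\psi(y^k)\ni f+\alpha(rE-L^T)u^k,\\ u^{k+1}=u^k+\frac{\sigma}{1+\sigma}(E+rL^{-T})(Ly^k-u^k).\end{gathered}\tag{17}$$

**Theorem 4.** *Let $C=E$ and $u^*=Ly^*$. For every $f$, every nonempty box $Z$ and every $u^0$, method (17) satisfies*

$$\|u^{k+1}-u^*\|^2\leqslant\frac{1-\sigma}{1+\sigma}\|u^k-u^*\|^2,\qquad\|y^k-y^*\|\leqslant\frac3{\xi_0}\|u^k-u^*\|.$$

*In particular, $\|u^k-u^*\|\leqslant\exp(-k\sqrt{\xi_0\tau})\,\|u^0-u^*\|$ for all $\alpha$, $\gamma_1$, $\gamma_2$ and $T$.*

*Proof.* Method (17) is (15) with

$$w=L^{-1}u^k,\quad H_0=H_1=\alpha L^TL,\quad G=\alpha rL,\quad\Phi=\Theta+\partial\psi,\quad\omega=1+1/\sigma.$$

Given $e$, put $g=L^{-T}Le$. Then

$$\|(G+H_1)e\|^2_{H_0^{-1}}=\alpha\|rg+L^Tg\|^2,\qquad(Ge,e)=\alpha r(L^Tg,g).$$

By (2), $\|g-\tau L^Tg\|^2\leqslant(1-\sigma^2)\|g\|^2$. This is the same as $r^2\|g\|^2+\|L^Tg\|^2\leqslant2\tau^{-1}(L^Tg,g)$. Hence

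$$\|rg+L^Tg\|^2\leqslant2(r+\tau^{-1})(L^Tg,g)=2\omega r(L^Tg,g),$$

which is (14). The first estimate of the theorem now follows from (16).

By (2) we also have $(Le,e)\geqslant\xi_0\|e\|^2$. Since $\tau\xi_0\leqslant\sigma^2\leqslant1$, the second inequality in (16) gives $\|w-y^k\|\leqslant2\xi_0^{-1}\|u^k-u^*\|$. Adding $\|w-y^*\|\leqslant\xi_0^{-1}\|u^k-u^*\|$ proves the second estimate. Finally, $(1-\sigma)/(1+\sigma)\leqslant\exp(-2\sigma)$. □

Now let only the time derivative be bounded. Put $s=1+T\xi_1$, and define a strictly lower triangular matrix $X$ by

$$(Xp)_j=2(T-t_j)A^2y_{j-1},\qquad y=Jp.$$

Set

$$H_0=\alpha K^TK,\qquad H_1=J^THJ,\qquad G=\frac{\alpha\Lambda}{12\sqrt s}(2sE+X),\qquad\omega=30\Lambda\sqrt s.$$

The method reads

$$\begin{gathered}Gp^k+\partial\psi(p^k)\ni J^Tf+(G-H_1)w^k,\\ w^{k+1}=w^k+\omega^{-1}H_0^{-1}(G+H_1)(p^k-w^k).\end{gathered}\tag{18}$$

**Theorem 5.** *Let $C=\partial_\tau$, $u^k=Kw^k$ and $u^*=Ly^*$. For every $f$, every nonempty box $Z$ and every $w^0$, method (18) satisfies*

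$$\|u^{k+1}-u^*\|^2\leqslant\Big(1-\frac1{15\Lambda\sqrt{1+T\xi_1}}\Big)\|u^k-u^*\|^2,\qquad\|p^k-\partial_\tau y^*\|\leqslant29\|u^k-u^*\|.$$

*Proof.* For $y=Jp$ we have

$$2(Ay_{j-1},Ap_j)=\tau^{-1}\big(\|Ay_j\|^2-\|Ay_{j-1}\|^2\big)-\tau\|Ap_j\|^2 .$$

Multiply by $T-t_j$ and sum by parts. This gives

$$X+X^T=2V^TV-2Y,\qquad Y=\operatorname{diag}\big(\tau(T-t_j)A^2\big),\qquad0\leqslant Y\leqslant sE.\tag{19}$$

Consequently,

$$((2sE+X)e,e)\geqslant s\|e\|^2+\|Ve\|^2.\tag{20}$$

The definitions give $\|V\|\leqslant s$ and $\|Xp\|\leqslant2s\|Vp\|$. By (19) and (3),

$$\|X^Tp\|\leqslant2s\|Vp\|+2s\|p\|+2s\|Vp\|\leqslant8s\|Kp\|.$$

Therefore $\|K^{-T}(2sE+X)\|=\|(2sE+X^T)K^{-1}\|\leqslant12s$. It follows that $\|Ge\|_{H_0^{-1}}\leqslant\Lambda\sqrt{\alpha s}\,\|e\|$.

By (2), $H_0\leqslant H_1\leqslant\Lambda H_0$, so $\|H_1e\|_{H_0^{-1}}\leqslant\Lambda\sqrt\alpha\,(\|e\|+\|Ve\|)$. Together with (20), these bounds give

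$$\|(G+H_1)e\|^2_{H_0^{-1}}\leqslant\alpha\Lambda^2\big(2\sqrt s\,\|e\|+\|Ve\|\big)^2\leqslant5\alpha\Lambda^2\big(s\|e\|^2+\|Ve\|^2\big)\leqslant2\omega(Ge,e).$$

So Lemma 3 applies with $\Phi=\partial\psi$ and right-hand side $J^Tf$, and gives the first estimate.

By (16) and (20), $\|w^k-p^k\|^2\leqslant720\|u^k-u^*\|^2$. By (3), $\|w^k-\partial_\tau y^*\|\leqslant2\|u^k-u^*\|$. These two inequalities give the second estimate. □

The inclusions in (17) and (18) are solved level by level in time, by pointwise projections. Each of $L^{\pm1}$, $J^{\pm1}$, their transposes, and $X$ is applied by an explicit recurrence. So one step costs $O(N)$ operations.

Both methods are consistent, with $W(y,\nu)=Ly$ and $W(y,\nu)=\partial_\tau y$ respectively. Both are $1$-stable in the norm of the control. For $\tau$ of order $h^2$, both halve the error in $O(h^{-1})$ sweeps from any initial guess, which matches Theorem 2.

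## 4. Examples

We compare these rates with those of the methods in [1] when only the state is bounded. If the multiplier of the equation $p=\partial_\tau y$ starts at zero in those methods, it stays zero. They then take the form

$$\begin{gathered}\alpha u^k=\lambda^k,\qquad\Theta y^k+P(Ly^k-u^k)+\partial\psi(y^k)\ni f-L^T\lambda^k,\\ \lambda^{k+1}=\lambda^k+\rho D^{-1}(Ly^k-u^k).\end{gathered}\tag{21}$$

Here $P=0$ for distributed observation, and $P=r_1\alpha E$ with $0<r_1<2\xi_0$ for final observation. Condition (7) implies

$$(\Theta y,y)+(P(Ly-u),y)+\alpha\|u\|^2\geqslant\frac\rho2(D^{-1}(Ly-u),Ly-u)\qquad\forall y,u.\tag{22}$$

**Theorem 6.** *Let $h\leqslant h_0$. Let $P$ be any matrix such that $\Theta+PL$ is lower triangular in some enumeration and has positive diagonal. Let $D$ be symmetric positive definite, let $\rho>0$, and let (22) hold. Then, for every nondegenerate problem in which all nodes are active, the iteration matrix of (21) has an eigenvalue in $[1-c'h^2,1)$.*

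*Proof.* Near the solution $y^k=y^*$, so the iteration matrix is $E-\rho\alpha^{-1}D^{-1}$. Let $\delta>0$ be the smallest eigenvalue of $\rho\alpha^{-1}D^{-1}$.

Take $I_1,I_2$ from Lemma 2, and take $a_1$, $a_2$ and $a=a_2-a_1\cos\theta$ as in the proof of Theorem 1. Put $y=-a_1\cos\theta$ and $u=La$ in (22). Then $Ly-u=-La_2$. Triangularity gives $(PLa_2,a_1)=0$. Since $\Theta$ is diagonal and nonnegative, $(\Theta y,y)\leqslant(\Theta a,a)$. Using (2), we obtain

$$\sin^2\theta=(Ha,a)\geqslant\frac{\alpha\delta}2\|La_2\|^2\geqslant\frac{\delta}{2\Lambda}.$$

Lemma 2 now gives $\delta\leqslant c'h^2$. □

Such problems occur with fixed smooth data. Take $\gamma_1=1$, $\gamma_2=0$, $y_d\equiv-1$ and the bound $y\geqslant0$. Then $y^*=0$ and $\nu^*\equiv-1$.

For distributed observation, [1] uses $D=(L+\alpha^{-1/2}E)(L^T+\alpha^{-1/2}E)$ and $\rho<2$. The diagonal entries of this $D$ exceed $\tau^{-2}$. So in this example the iteration matrix has an eigenvalue between $1-2\tau^2/\alpha$ and $1$. On fine meshes, halving the corresponding component of the error takes at least $ch^{-4}$ iterations.

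Method (17) also has the form (21), with $P=r\alpha E$. It differs from the methods of [1] in two respects: $r$ grows like $\tau^{-1/2}$, and the preconditioner is not symmetric. By Theorem 6, no method of the form (21) can reach the optimal order $h^{-1}$ while satisfying the convergence conditions of [1].

## References

[1] A. Lapin, E. Laitinen and S. Lapin *Explicit algorithms to solve a class of state constrained parabolic optimal control problems* // Russian J. Numer. Anal. Math. Modelling - 2015 - V. 30, No. 6 - P. 351-362.

[2] A. Lapin *Preconditioned Uzawa type methods for finite-dimensional constrained saddle point problems* // Lobachevskii J. Math. - 2010 - V. 31, No. 4 - P. 309-322.

[3] Yu. Nesterov *Introductory lectures on convex optimization* - Boston: Kluwer - 2004.

[4] P. Giselsson and S. Boyd *Linear convergence and metric selection for Douglas-Rachford splitting and ADMM* // IEEE Trans. Automat. Control - 2017 - V. 62, No. 2 - P. 532-544.

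[5] E. Gladin and E. Ibodova *Boundary geometry and global rates of cyclic coordinate descent for SVM duals* // arXiv:2609.39240 (2026).

[6] I. P. A. Papadopoulos and M. Hintermüller *Mesh-dependent iteration count growth in primal-dual active set strategies* // arXiv:2607.26622 (2026).

[7] Y. Arjevani, S. Shalev-Shwartz and O. Shamir *On lower and upper bounds in smooth and strongly convex optimization* // J. Mach. Learn. Res. - 2016 - V. 17.

[8] V. Eijkhout and P. Vassilevski *The role of the strengthened Cauchy-Buniakowskii-Schwarz inequality in multilevel methods* // SIAM Review - 1991 - V. 33, No. 3 - P. 405-419.

[9] L. Lessard, B. Recht and A. Packard *Analysis and design of optimization algorithms via integral quadratic constraints* // SIAM J. Optim. - 2016 - V. 26, No. 1 - P. 57-95.

[10] E. K. Ryu *Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting* // Math. Program. - 2020 - V. 182 - P. 233-273.

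[11] P. Latafat and P. Patrinos *Asymmetric forward-backward-adjoint splitting for solving monotone inclusions involving three operators* // Comput. Optim. Appl. - 2017 - V. 68 - P. 57-93.

[12] B. S. He *A modified projection and contraction method for a class of linear complementarity problems* // J. Comput. Math. - 1996 - V. 14, No. 1 - P. 54-63.

[13] M. V. Solodov and P. Tseng *Modified projection-type methods for monotone variational inequalities* // SIAM J. Control Optim. - 1996 - V. 34, No. 5 - P. 1814-1830.

[14] A. A. Samarskii and E. S. Nikolaev *Numerical methods for grid equations. V. II: Iterative methods* - Basel: Birkhäuser - 1989.
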